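\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bT}{\mathbf T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\WFR}{\mathrm{WFR}}
\newcommand{\UM}{\mathrm{USOT}_{\mathrm M}}
\newcommand{\UK}{\mathrm{USOT}_{\mathrm K}}
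\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of the Single-Space Reduction of\\
Unbalanced Synchronized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced synchronized optimal transport couples transport-reaction flows in
two spaces through an embedding (Monge form) or a Markov kernel (Kantorovich
form). The main result of Cang, Wang, Wei and Zhao reduces each form to a
problem on one space. We treat both forms with one short lemma, obtained by
applying the synchronization operator to the time-integrated continuity
equation. The Kantorovich reduction and its two-sided bound then need only the
Cauchy-Schwarz inequality and the Riesz representation theorem, with no
smoothness or compact support of the kernel. The same lemma gives the Monge
formula when the secondary velocity is the image of the primary one. Without
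that constraint, which the original statement omits, the formula is false in
general. For positive weights, it holds for all endpoints if and only if the
primary space is one-dimensional or the embedding scales the metric by a
constant.
\end{abstract}

\section{Introduction}

Dynamical optimal transport joins two densities by a solution of the continuity
equation with least kinetic energy \cite{BB,Otto}. Adding a reaction term
allows the mass to vary and gives the Wasserstein-Fisher-Rao (WFR) distance
\cite{CPSV,KMV,LMS}. For a system observed in several spaces at once, Cang and
Zhao \cite{CZ} proposed to minimize a weighted sum of the energies of a curve of
densities and of its images. Cang, Wang, Wei and Zhao \cite{CWWZ} extended this
model to varying mass under the name UnSyncOT. Their main result eliminates the
secondary variables, and has two parts. In the Monge form, the reduced problem
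is a WFR problem with a modified ground metric \cite[Theorem 3.1]{CWWZ}. In the
Kantorovich form, it has a nonlocal action and is bounded on both sides by WFR
distances \cite[Theorem 3.4]{CWWZ}.

More recently, Wang, Zhao, Nie and Cang \cite{WZNC} distinguished two Monge
models. The \emph{density-synchronized} model, which is the one defined in
\cite{CWWZ}, links the densities. The \emph{trajectory-synchronized} model also
links the velocities. Working with time-dependent maps, they separate the two
models by an example and give a single-space reduction of the second. We know
of no proof of the Kantorovich theorem besides the one in \cite{CWWZ}. The
closest results to its upper bound are the contraction estimates for Markov
kernels in \cite{Kuwada,LS,BE}. In particular, \cite[Corollary 3.5]{BE} handles
the reaction term by Jensen's inequality, which is dual to the estimate we use.

In this work we keep the outer scheme of \cite{CWWZ}, which is to fix the
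primary flow and eliminate the secondary variables, and we shorten each step.
The two separate test-function computations are replaced by one application of
a linear operator to an identity in $L^1$. This also removes the need for the
adjoint of the kernel to produce smooth functions, a property which is used in
\cite{CWWZ} but does not follow from the assumptions there. The appeal to
Otto's argument for a weighted Neumann problem is reduced to the Riesz theorem,
in the standard manner of \cite[Chapter 8]{AGS}. The conditional laws and the
variance decomposition are replaced by one Cauchy-Schwarz inequality.

This proves the Kantorovich theorem in full (Theorem \ref{thm:K}). The Monge
theorem cannot be proved as printed, because it is false. We prove it for the
trajectory-synchronized model with any embedding, and for the
density-synchronized model in two cases (Theorem \ref{thm:M}). Section
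\ref{sec:sharp}, which these proofs do not use, gives a counterexample in every
remaining case.

\section{Notations and Background}

\subsection{Notations}

Let $X\subseteq\R^m$ be open and convex, let $\alpha,\beta>0$, and let
$c_1,c_2\ge0$ with $c_1+c_2=1$. As in \cite{CWWZ}, measures have densities and
are identified with them. We write $\|\cdot\|_\rho$ for the norm of
$L^2(\rho)$, and $|\bu|_{\bA}^2=\bu^{\mathrm T}\bA\bu$. The secondary space $Y$
and the synchronization operator $\cT$ take one of two forms.
\begin{itemize}
\item \emph{Monge form.} The map $\bT:\R^m\to\R^n$ is a $C^1$-embedding, and
$Y=\bT(X)$ carries the induced metric, gradient and volume. Here
$\cT=\bT_\sharp$ and $\cT^*\phi=\phi\circ\bT$. We put
$G=(\nabla\bT)^{\mathrm T}\nabla\bT$ and $\bA=c_1\bI+c_2G$.
\item \emph{Kantorovich form.} The set $Y\subseteq\R^n$ is open and convex, and
$\pi\ge0$ is Borel with $\int_Y\pi(\bx,\by)\,d\by=1$ for all $\bx$. Here
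$\cT\rho=\int_X\rho(\bx)\pi(\bx,\cdot)\,d\bx$ and
$\cT^*\phi=\int_Y\phi(\by)\pi(\cdot,\by)\,d\by$.
\end{itemize}
In both forms $\cT:L^1(X)\to L^1(Y)$ is linear, positive and preserves
integrals.

A \emph{test function} is a $C^1$ function on the ambient space ($\R^m$, $\R^n$
or $\bT(\R^m)$) whose gradient has compact support. Divergences are the
functionals
$\langle-\nabla\cdot(\rho\bu),\phi\rangle=\int\nabla\phi\cdot\bu\,\rho$. Test
functions need not vanish on the boundary, and this encodes the no-flux
condition.

\subsection{Review of Flows and Wasserstein Norms}

A \emph{flow} on $X$ is a Borel triple $(\rho,\bu,g)$, with
$0\le\rho_t\in L^1(X)$ and $\rho\in L^1((0,1)\times X)$, which has finite action
\[
\cA[\rho,\bu,g]=\int_0^1\big(\alpha\|\bu_t\|_{\rho_t}^2
+\beta\|g_t\|_{\rho_t}^2\big)\,dt
\]
and solves $\partial_t\rho+\alpha\nabla\cdot(\rho\bu)=\beta\rho g$ weakly, that
is,
\begin{equation}\label{eq:flow}
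\rho_t-\rho_0=\alpha\int_0^tf_s\,ds+\beta\int_0^t\rho_sg_s\,ds
\quad(0\le t\le1),\qquad f_s:=-\nabla\cdot(\rho_s\bu_s).
\end{equation}
We denote by $\cC$ the set of flows from $\bar\rho_0$ to $\bar\rho_1$, and set
$\WFR_X^2(\bar\rho_0,\bar\rho_1)=\inf_{\cC}\cA$. The definitions on $Y$ are the
same.

The Kantorovich theorem involves $\cT f_t$. By \eqref{eq:flow}, the primitive
$\int_0^tf_s\,ds$ always lies in $L^1(X)$, so we may define $\cT f_t$, for a.e.\
$t$, by
\begin{equation}\label{eq:Tf}
\int_0^t\cT f_s\,ds=\cT\int_0^tf_s\,ds\qquad(0\le t\le1).
\end{equation}
This contains both meanings used in \cite{CWWZ}. If $f$ is an integrable
function, Fubini's theorem gives $\cT f_t=\int_Xf_t(\bx)\pi(\bx,\cdot)\,d\bx$.
If $\cT^*$ preserves test functions, as it does in the Monge form, then
$\langle\cT f_t,\phi\rangle=\langle f_t,\cT^*\phi\rangle$. If no family of
functionals satisfies \eqref{eq:Tf}, the norm of $\cT f_t$ is taken to be
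$+\infty$.

The Wasserstein norm of a functional $\sigma$ at a density $\xi$ is
$\|\sigma\|_{-1,\xi}=\sup\{\langle\sigma,\phi\rangle:\|\nabla\phi\|_\xi\le1\}$,
and the tangent space $T_\xi$ consists of the functionals of finite norm. For
$\sigma\in T_\xi$, let $\nabla\Phi$ be the Riesz representative of
$\nabla\phi\mapsto\langle\sigma,\phi\rangle$ in the $L^2(\xi)$-closure of the
gradients. This is the weak meaning of the Neumann problem
$\Phi=(-\Delta_\xi)^{-1}\sigma$; only $\nabla\Phi$ is ever used. By this
definition and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:riesz}
-\nabla\cdot(\xi\nabla\Phi)=\sigma,\qquad
\|\nabla\Phi\|_\xi=\|\sigma\|_{-1,\xi},\qquad
\|\nabla\cdot(\xi\bv)\|_{-1,\xi}\le\|\bv\|_\xi\ \text{ for all }\bv\in L^2(\xi).
\end{equation}

\begin{remark}[Measurability]\label{rem:meas}
Functionals are understood to be continuous under $C^1$ convergence with
gradients supported in a fixed compact set. Countably many test functions
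$\phi_k$ are dense in this sense, so null sets of times can be chosen
independently of the test function. Also, let $\sigma_t$ be measurable in $t$
with $\int_0^1\|\sigma_t\|_{-1,\xi_t}^2dt<\infty$. The Gram-Schmidt process for
$(\nabla\phi_k)$ in $L^2(\xi_t)$ has coefficients measurable in $t$, and the
resulting expansion of $\nabla\Phi_t$ converges in $L^2(\xi_t\,dt)$ by
Parseval's identity. Thus $\nabla\Phi_t(\by)$ has a jointly Borel version.
\end{remark}

\section{Single-Space Formulations of UnSyncOT}\label{sec:main}

The UnSyncOT problem of \cite{CWWZ} is
\begin{equation}\label{eq:usot}
\mathrm{USOT}(\bar\rho_0,\bar\rho_1)
=\inf\big\{c_1\cA[\rho,\bu,g]+c_2\cA[\xi,\bv,h]\big\},
\end{equation}
where $(\rho,\bu,g)\in\cC$ and $(\xi,\bv,h)$ is a flow on $Y$ with
\begin{equation}\label{eq:sync}
\xi_t=\cT\rho_t,\qquad \xi_th_t=\cT(\rho_tg_t).
\end{equation}
In the Monge form, the second condition reads $h_t\circ\bT=g_t$. We write $\UM$
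and $\UK$ for the value in the two forms. Both reductions come from the
following lemma.

\begin{lemma}\label{lem:main}
Let $(\rho,\bu,g)$ be a flow on $X$. Then \eqref{eq:sync} defines $\xi$ and
$h$, and $\|h_t\|_{\xi_t}\le\|g_t\|_{\rho_t}$ for a.e.\ $t$. A field
$\bv\in L^2(\xi_t\,dt)$ makes $(\xi,\bv,h)$ a flow if and only if
\begin{equation}\label{eq:v}
-\nabla\cdot(\xi_t\bv_t)=\cT f_t\quad\text{for a.e. }t.
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy-Schwarz, $(\cT(\rho g))^2\le\cT\rho\cdot\cT(\rho g^2)$, with equality
in the Monge form. So $h$ is well defined $\xi$-a.e., and
$\xi h^2\le\cT(\rho g^2)$. Integration over $Y$ gives the inequality. Applying
$\cT$ to \eqref{eq:flow} gives
\[
\xi_t-\xi_0=\alpha\int_0^t\cT f_s\,ds+\beta\int_0^t\xi_sh_s\,ds,
\]
which is the flow equation for $(\xi,\bv,h)$ exactly when \eqref{eq:v} holds.
\end{proof}

\subsection{Reduction in Monge Form}

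The single-space problem proposed in \cite[Theorem 3.1]{CWWZ} is
\[
\WFR_{\bA}^2(\bar\rho_0,\bar\rho_1)
=\inf_{\cC}\int_0^1\!\!\int_X\big(\alpha|\bu|_{\bA}^2+\beta g^2\big)\rho\,d\bx\,dt .
\]
The trajectory-synchronized model of \cite{WZNC} is \eqref{eq:usot} with the
added constraint $\bv_t\circ\bT=(\nabla\bT)\bu_t$.

\begin{theorem}\label{thm:M}
Let $c_1,c_2>0$. The trajectory-synchronized problem is equivalent to the
single-space problem $\WFR_{\bA}^2$. In particular $\UM\le\WFR_{\bA}^2$.
Equality holds if $m=1$, or if $G=\lambda\bI$ on $X$ for a constant $\lambda$.
\end{theorem}

\begin{proof}
Write $\bv\circ\bT=(\nabla\bT)\bw$. By the chain rule, \eqref{eq:v} and the
total action become
\begin{equation}\label{eq:uw}
\nabla\cdot\big(\rho_t(\bw_t-\bu_t)\big)=0,\qquad
\int_0^1\!\!\int_X\big(\alpha c_1|\bu|^2+\alpha c_2|\bw|_G^2+\beta g^2\big)
\rho\,d\bx\,dt .
\end{equation}
Trajectory synchronization is the choice $\bw=\bu$, which satisfies the
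constraint and gives the action of $\WFR_{\bA}^2$. If $m=1$, this choice is
forced, since the derivatives of test functions fill $C_c(\R)$. If
$G=\lambda\bI$, replace both $\bu$ and $\bw$ by
$(c_1\bu+c_2\lambda\bw)/(c_1+c_2\lambda)$. This preserves \eqref{eq:flow} and,
by convexity, does not increase the action.
\end{proof}

\begin{remark}
The proof in \cite{CWWZ} concludes $\bw=\bu$ from the constraint in
\eqref{eq:uw}, which overlooks divergence-free fields. Section \ref{sec:sharp}
shows that these fields lower the infimum. If a weight vanishes, only one of
$\bu,\bw$ is charged. The other can be set equal to it, provided an uncharged
field is not required to have finite energy, and the formula is then immediate
from \eqref{eq:uw}.
\end{remark}

\subsection{Reduction in Kantorovich Form}

The upper bound in \cite[Theorem 3.4]{CWWZ} contains the constant
$\Lambda=\esssup_t\|\cT\|_{T_{\rho_t}\to T_{\cT\rho_t}}$. We use it only
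through
\begin{equation}\label{eq:Lambda}
\|\cT f_t\|_{-1,\xi_t}\le\Lambda\|f_t\|_{-1,\rho_t}\quad\text{for a.e. }t.
\end{equation}
This constant depends on a curve $\rho$, which the original statement does not
name. The proof there takes an infimum over flows with $\Lambda$ fixed.
Accordingly, we let $\Lambda$ be any finite constant for which
\eqref{eq:Lambda} holds along some minimizing sequence for $\WFR_X^2$. This
covers the value along a WFR geodesic and the supremum over all curves. If
there is no such constant, the upper bound is read as $+\infty$.

\begin{theorem}\label{thm:K}
For $(\rho,\bu,g)\in\cC$, define $\xi,h$ by \eqref{eq:sync} and let
$\Phi_t=(-\Delta_{\xi_t})^{-1}\cT\big(-\nabla\cdot(\rho_t\bu_t)\big)$. The
Kantorovich problem is equivalent to the single-space problem
\begin{equation}\label{eq:K}
\UK(\bar\rho_0,\bar\rho_1)=\inf_{\cC}\int_0^1\!\!\int_X
\Big[c_1\big(\alpha|\bu|^2+\beta g^2\big)
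+c_2\big(\alpha\cT^*(|\nabla\Phi|^2)+\beta\cT^*(h^2)\big)\Big]\rho\,d\bx\,dt,
\end{equation}
where a flow has cost $+\infty$ unless $\nabla\Phi$ exists in $L^2(\xi_t\,dt)$.
Moreover, with $c=\max\{c_1+c_2\Lambda^2,1\}$,
\begin{equation}\label{eq:bounds}
c_1\WFR_X^2(\bar\rho_0,\bar\rho_1)+c_2\WFR_Y^2(\cT\bar\rho_0,\cT\bar\rho_1)
\le\UK(\bar\rho_0,\bar\rho_1)\le c\,\WFR_X^2(\bar\rho_0,\bar\rho_1).
\end{equation}
\end{theorem}

\begin{proof}
Fix $(\rho,\bu,g)\in\cC$. By Lemma \ref{lem:main}, the only remaining unknown
is $\bv$, subject to \eqref{eq:v}. By \eqref{eq:riesz}, every solution has
$\|\bv_t\|_{\xi_t}\ge\|\cT f_t\|_{-1,\xi_t}=\|\nabla\Phi_t\|_{\xi_t}$, and
$\nabla\Phi$ is itself a solution whenever this norm is square integrable in
$t$. So $\bv=\nabla\Phi$ is optimal, and Tonelli's identity
$\int_Y\psi\,\cT\rho=\int_X(\cT^*\psi)\rho$ for $\psi\ge0$ gives \eqref{eq:K}.

The lower bound holds because each flow in \eqref{eq:usot} competes in its own
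WFR problem. For the upper bound, \eqref{eq:Lambda} and \eqref{eq:riesz} give
$\|\nabla\Phi_t\|_{\xi_t}\le\Lambda\|\bu_t\|_{\rho_t}$, and Lemma
\ref{lem:main} gives $\|h_t\|_{\xi_t}\le\|g_t\|_{\rho_t}$. Hence, along the
minimizing sequence,
\[
\UK\le\int_0^1\Big(\alpha(c_1+c_2\Lambda^2)\|\bu_t\|_{\rho_t}^2
+\beta\|g_t\|_{\rho_t}^2\Big)dt\le c\,\cA[\rho,\bu,g]
\longrightarrow c\,\WFR_X^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:general}
This proof does not depend on the form of $\cT$. Therefore \eqref{eq:K} and
\eqref{eq:bounds} also hold for $\UM$, and \eqref{eq:K} is a correct
single-space formulation of the density-synchronized Monge problem for every
embedding. Deleting the reaction terms, or the transport terms, proves the pure
transport and pure reaction versions of \eqref{eq:K} and \eqref{eq:bounds}
stated in \cite[Corollary 4.8 and Theorem 5.2]{CWWZ}.
\end{remark}

\section{The Remaining Monge Case: A Strict Inequality}\label{sec:sharp}

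In this section we show that the two equality cases of Theorem \ref{thm:M} are
the only ones. The reason is that an optimal velocity for $\WFR_{\bA}^2$ has
the form $\bA^{-1}\nabla\phi$. When this field is not a Euclidean gradient, the
primary flow can save energy without changing any density. For linear changes
of variables, this loss of gradient structure is noted in
\cite[Remark 7]{HCD}, and a rigidity argument similar to Step 1 below appears
in \cite{HZ}. Step 4 is the elementary half of Hamilton-Jacobi duality
\cite{LMS}.

\begin{theorem}\label{thm:gap}
Let $c_1,c_2>0$ and $m\ge2$, and suppose that $G$ is not a constant multiple of
$\bI$ on $X$. Then there are smooth positive densities
$\bar\rho_0,\bar\rho_1\in L^1(X)$ such that
\[
\UM(\bar\rho_0,\bar\rho_1)<\WFR_{\bA}^2(\bar\rho_0,\bar\rho_1).
\]
\end{theorem}

\begin{proof}
Put $\bM=\bA^{-1}$, which is continuous and satisfies $0<\bM\le c_1^{-1}\bI$.

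\emph{Step 1: for some polynomial $p$, the distributional curl of $\bM\nabla p$
is nonzero in $X$.} Suppose not, and let $\ba\in\R^m$. The choice
$p=\ba\cdot\bx$ gives $\operatorname{curl}(\bM\ba)=0$. The choice
$p=\frac12(\ba\cdot\bx)^2$ then gives
\[
0=\operatorname{curl}\big((\ba\cdot\bx)\bM\ba\big)=\ba\wedge\bM\ba .
\]
So every nonzero vector is an eigenvector, and $\bM=\mu(\bx)\bI$. Now
$\operatorname{curl}(\mu\be_j)=0$ gives $\partial_i\mu=0$ for $i\ne j$. Since
$m\ge2$ and $X$ is connected, $\mu$ is constant. This contradicts the
assumption on $G$.

\emph{Step 2: choice of the data.} By Step 1 there are a ball $B\Subset X$, a
function $\theta\in C_c^\infty(B)$ and indices $i\ne j$ such that the
divergence-free field $\bz=(\partial_j\theta)\be_i-(\partial_i\theta)\be_j$
satisfies $\int\bz\cdot\bM\nabla p\ne0$. Take $\phi\in C_c^\infty(B)$ equal to
$p$ near the support of $\theta$, and put
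\[
\bb_*=\bM\nabla\phi,\qquad q=\alpha|\nabla\phi|_{\bM}^2+\beta\phi^2 .
\]
After multiplying $\bz$ by a small constant of suitable sign, we have
$\int|\bb_*+\bz|^2<\int|\bb_*|^2$. Fix a smooth positive $\bar\rho_0\in L^1(X)$
equal to $1$ on $B$, and define
\begin{align*}
U(\bb)&=\int_B\big(\alpha c_1|\bb+\bz|^2+\alpha c_2|\bb|_G^2+\beta\phi^2\big)\,d\bx,\\
L(\bb,\psi)&=2\int_B\big(\alpha\,\bb\cdot\nabla\phi+\beta\phi^2\big)\,d\bx
-\int_X\psi\bar\rho_0\,d\bx .
\end{align*}
Since $|\bb_*|_{\bA}^2=\bb_*\cdot\nabla\phi=|\nabla\phi|_{\bM}^2$, we have
$U(\bb_*)<\int_Bq=L(\bb_*,q)$. Both $U$ and $L$ are continuous under uniform
convergence. Mollifying $\bb_*$ and $q$, and adding a small constant to the
latter, we obtain $\bb\in C_c^\infty(B;\R^m)$ and $\psi\in C_c^\infty(B)+\R$
with
\begin{equation}\label{eq:UL}
U(\bb)<L(\bb,\psi),\qquad \inf_X(\psi-q)>0 .
\end{equation}
Let $\sigma=-\alpha\nabla\cdot\bb+\beta\phi$ and
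$\bar\rho_1=\bar\rho_0+\varepsilon\sigma$, with $\varepsilon>0$ small.

\emph{Step 3: upper bound for $\UM$.} The fields
\[
\rho_t=\bar\rho_0+t\varepsilon\sigma,\qquad
\bu_t=\frac{\varepsilon(\bb+\bz)}{\rho_t},\qquad
\bw_t=\frac{\varepsilon\bb}{\rho_t},\qquad
g_t=\frac{\varepsilon\phi}{\rho_t}
\]
satisfy \eqref{eq:flow} and the constraint in \eqref{eq:uw}. Since
$\rho_t=1+O(\varepsilon)$ on $B$, they give
$\UM\le\varepsilon^2U(\bb)+O(\varepsilon^3)$.

\emph{Step 4: lower bound for $\WFR_{\bA}^2$.} Let
$\zeta_t=\varepsilon\phi-\frac12t\varepsilon^2\psi$. By \eqref{eq:UL}, for small
$\varepsilon$ we have, uniformly on $[0,1]\times X$,
\[
2\partial_t\zeta+\alpha|\nabla\zeta|_{\bM}^2+\beta\zeta^2
=\varepsilon^2(q-\psi)+O(\varepsilon^3)\le0 .
\]
Now let $(\rho,\bu,g)\in\cC$ be arbitrary. Test \eqref{eq:flow} with $\phi$ and
$\psi$ and use the product rule in $t$. Since
$2\bu\cdot\nabla\zeta\le|\bu|_{\bA}^2+|\nabla\zeta|_{\bM}^2$ and
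$2g\zeta\le g^2+\zeta^2$, we get
\begin{align*}
2\int_X(\zeta_1\bar\rho_1-\zeta_0\bar\rho_0)\,d\bx
&=2\int_0^1\!\!\int_X\big(\partial_t\zeta+\alpha\bu\cdot\nabla\zeta
+\beta g\zeta\big)\rho\,d\bx\,dt\\
&\le\int_0^1\!\!\int_X\big(\alpha|\bu|_{\bA}^2+\beta g^2\big)\rho\,d\bx\,dt .
\end{align*}
The left side equals $\varepsilon^2L(\bb,\psi)-\varepsilon^3\int_X\psi\sigma$,
which does not depend on the flow. Thus
$\WFR_{\bA}^2\ge\varepsilon^2L(\bb,\psi)+O(\varepsilon^3)$. Together with Step 3
and \eqref{eq:UL}, this proves the theorem for small $\varepsilon$.
\end{proof}

\begin{example}
Theorem \ref{thm:gap} applies to the linear map $\bT(x_1,x_2)=(x_1,2x_2)$. It
also applies to every graph $\bT(\bx)=(\bx,F(\bx))$ with $m\ge2$ and $F$
nonconstant on $X$, since then $G=\bI+\nabla F(\nabla F)^{\mathrm T}$. The Monge
experiments on graphs in \cite{CWWZ} minimize the action of $\WFR_{\bA}^2$, so
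they should be read as solving the trajectory-synchronized problem.
\end{example}

\begin{remark}
The proof is unchanged for $\beta=0$. Then $\int\sigma=0$, and the two
endpoints can be normalized to probability densities. Hence the balanced
statement \cite[Theorem 4.1]{CWWZ}, which goes back to \cite{CZ}, needs the same
correction.
\end{remark}

\section{Conclusion and Discussion}

Once the primary flow is fixed, the secondary density and growth rate are
determined, and the secondary velocity is subject to one linear equation. The
solution of least norm gives the nonlocal reduction and the WFR bounds, for
kernels and embeddings alike. For an embedding, the image of the primary
velocity is also a solution, and it gives the local action with metric $\bA$.
For positive weights, the two choices lead to the same value for all endpoints
exactly when $m=1$ or $G$ is a constant multiple of the identity. We have not
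estimated the size of the gap for general endpoints.

\end{document}
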